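# The Price of Verification: Certified Signal Recovery from 1-bit Compressive Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—A $K$-sparse unit vector in $\mathbb R^N$ can be recovered to error about $K/M$ from the signs of $M$ Gaussian measurements. This guarantee holds for most matrices, but it gives no way to check a particular reconstruction. We study *verifiers*, algorithms whose error bounds are valid for every matrix and every sign vector. Let $1\le D\le K$ and $q=\min\{K/D,\sqrt{N/D}\}$, and suppress logarithmic factors. For Gaussian matrices with $M\gtrsim Dq^2$, we show that with high probability every $K$-sparse signal can be recovered with *certified* error $Dq^{5/2}/M$ in time $(MN)^{O(D)}$. In polynomial time this is $\min\{K,\sqrt N\}^{5/2}/M$. A second polynomial-time verifier tolerates $f$ wrong signs. Given an estimate that is independent of the verifying matrix and has at most $f$ sign errors, it certifies error $(q^{5/2}+q^2\sqrt f+f)/M$, with $D=1$, whenever this is below one. We prove matching lower bounds in the low-degree model. When $q$ exceeds a constant, a second solution can be hidden at these distances from any $K/2$-sparse signal so that no polynomial of degree $D$ detects it. The lower bounds are unconditional for polynomial tests, and are evidence rather than proof for general algorithms.

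**Index Terms**—1-bit compressive sensing, consistent reconstruction, certification, low-degree polynomials

## I. INTRODUCTION

Compressive sensing (CS) acquires a sparse signal through a small number of random linear measurements. In 1-bit CS only their signs are kept, so that a comparator can replace the analog-to-digital converter [2]. The decoder then looks for a sparse unit vector that reproduces the observed signs.

That search is non-convex. Laska, Wen, Yin, and Baraniuk [1] gave a fast algorithm for it, restricted-step shrinkage (RSS), and analyzed its convergence to stationary points. Stationarity does not tell the user whether the output is accurate. Their experiments suggested an observable substitute: with enough measurements, the number of wrong signs tracks the reconstruction error. They closed by asking whether consistency guarantees better accuracy.

Later work answered this question in probability. For most Gaussian matrices, a sparse estimate with few sign errors is close to the signal [3], [5], [6]. However, no efficient test is known for the matrix properties behind these theorems. The user has to trust the matrix.

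Here we ask how much accuracy can be *verified*. We want an algorithm that reads the matrix, the signs, and an estimate, and proves that every sparse signal explaining the signs is close to that estimate. The table gives our answer for Gaussian matrices, with $f$ wrong signs allowed. Logarithms are omitted, and $M$ is taken large enough that the entry is below one.

| Task | Error |
|---|---|
| Recovery without a certificate [3], [5], [6] | $(K+f)/M$ |
| Certified in polynomial time, $K\le\sqrt N$ | $(K^{5/2}+K^2\sqrt f+f)/M$ |
| Certified in polynomial time, $K\ge\sqrt N$ | $(N^{5/4}+N\sqrt f+f)/M$ |
| Certified in time $(MN)^{O(D)}$, $f=0$ | $\min\{K^{5/2}D^{-3/2},\,N^{5/4}D^{-1/4}\}/M$ |

For $f=0$ the guarantees hold for all signals at once. For $f>0$ the estimate must be independent of the rows used to verify it, and have at most $f$ sign errors on them.

Each certified rate is matched by a lower bound against low-degree polynomial tests, for signals with at most $K/2$ nonzeros and $D$ at most a small multiple of $K$. In that model, verification costs a factor $K^{3/2}$ in accuracy when $K\le\sqrt N$. It costs a factor $N^{1/4}$ even for signals with no sparsity, where decoding is a single linear program. The linear relation between sign error and reconstruction error seen in [1] becomes efficiently certifiable only when $f\gtrsim\min\{K^4,N^2\}$. To our knowledge these are the first matching bounds for certifying a 1-bit reconstruction.

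Section II fixes notation, and Sections III and IV review recovery and certification. Section V presents the verifiers, Section VI the lower bound, and Section VII some open questions. Proofs are in the appendices.

## II. TERMINOLOGY

Let $N\ge3$ and $L=\log(MN)$. The set of unit vectors in $\mathbb R^N$ with at most $K$ nonzeros is $\Sigma_K$, where $1\le K\le N$. The $M\times N$ matrix $\Phi$ has rows $a_i$, and $\Phi_J$ keeps the rows in $J$. We call $\Phi$ *Gaussian* if its entries are independent standard normal variables. The letters $C,c$ denote positive absolute constants that may change between occurrences.

For $y\in\{\pm1\}^M$, put $Y=\mathrm{diag}(y)$ and
$$\mathrm{err}(z)=\#\{i: y_i\langle a_i,z\rangle<0\}.$$
A vector $z$ is *consistent* if $\mathrm{err}(z)=0$.

A *verifier* receives $\Phi$, $y$, $K$, a budget $f\ge0$, and an estimate $\hat x\in\Sigma_K$. It returns $\hat\theta\in[0,\pi]$ such that, **on every input**,
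$$\angle(z,\hat x)\le\hat\theta\quad\text{for all }z\in\Sigma_K\text{ with }\mathrm{err}(z)\le f. \tag{1}$$
Thus $\hat\theta$ bounds the true error whenever the signal is $K$-sparse and at most $f$ bits were flipped. Randomness is used only to show that $\hat\theta$ is usually small.

An integer $1\le D\le K$ measures computational effort, and
$$q=\min\{K/D,\sqrt{N/D}\}.$$
Note that $q\ge1$ and $Dq^2=\min\{K^2/D,N\}\ge K$. Linear programs and eigenvalue problems of polynomial size count as polynomial time, and we ignore rounding.

## III. BACKGROUND ON 1-BIT COMPRESSIVE SENSING

The measurements are $y=\mathrm{sgn}(\Phi x)$ with $x\in\Sigma_K$. The program addressed in [1], [2] is
$$\min_z\|z\|_1\quad\text{s.t.}\quad Y\Phi z\ge0,\quad\|z\|_2=1. \tag{2}$$

Jacques et al. [3] showed that for Gaussian $\Phi$ all consistent points of $\Sigma_K$ lie within $O(KL/M)$ of $x$ with high probability, and that order $K/M$ is unavoidable. Plan and Vershynin [4] gave a tractable decoder with a recovery guarantee.

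We use one consequence of a theorem of Matsumoto and Mazumdar [5, Thm. 3.1]. For Gaussian $\Phi$, with probability at least $1-1/N$ and for all $x\in\Sigma_K$, normalized binary iterative hard thresholding (BIHT) finds in polynomial time an $\hat x\in\Sigma_K$ with
$$\|\hat x-x\|_2\le CKL^2/M. \tag{3}$$
BIHT is also robust to flipped signs [6] and instance optimal [7]. None of these results gives a bound of the form (1).

## IV. BACKGROUND ON CERTIFICATION

### A. Certificates for random matrices

In linear CS, efficiently checkable recovery conditions need about $K^2$ random measurements [8]–[10]. With time $N^{O(D)}$, about $K^2/D$ suffice to certify the restricted isometry property [9], and Ding et al. [11] proved a matching low-degree bound. That is the closest analogue of our result. We borrow the device of solving one linear program per candidate large coordinate from [8], [12], and the enumeration of small supports from [9].

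A related literature certifies that a random subspace contains no nearly sparse vector [13]–[15]. Our second verifier uses such a certificate. Its fourth-moment form follows [13], and its trace form builds on the Schatten-norm method of Diakonikolas et al. [15].

In testable learning [16], algorithms for halfspaces check moments in a band around a candidate boundary [17], [18]. We also work in such a band. Certifying a bounded fourth moment in all directions takes about $N^2$ rows, so that route by itself stops at accuracy about $N^2/M$.

### B. Low-degree tests

Let $\mathbb Q$ be the Gaussian law of $\Phi$, let $\mathbb P$ be another law, and fix a signal $x$. Define
$$\mathrm{Adv}_D(\mathbb P)=\sup_\psi\frac{|\mathbb E_{\mathbb P}\psi-\mathbb E_{\mathbb Q}\psi|}{\sqrt{\mathrm{Var}_{\mathbb Q}\psi}}.$$
Here $\psi$ ranges over polynomials of degree at most $D$ in the entries of $\Phi$ with nonzero variance. We allow the coefficients to be arbitrary bounded measurable functions of $\Phi x$. A test may therefore use the signs, sort the rows by margin, and select any band.

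A small advantage is standard evidence that $\mathbb P$ and $\mathbb Q$ cannot be distinguished in time $\exp(D/L^{O(1)})$ [11], [19]. This inference is a heuristic, and some general formulations of it are false [20]. None of our theorems assumes it.

Planting an undetectable solution to obstruct certification follows [11], [21]. Matching moments along a hidden direction follows [22], [23], and doing so conditionally on a response follows [24].

## V. VERIFICATION ALGORITHMS FOR 1-BIT CS

Write a competing signal as $z=\alpha\hat x+h$ with $h\perp\hat x$. Then $h$ is $2K$-sparse, and $\tan\angle(z,\hat x)=\|h\|_2/\alpha$ when $\alpha>0$.

### A. Consistent signals (LP-verify)

We cannot efficiently maximize a Euclidean norm over a polyhedron, but we can maximize many linear functions. Algorithm 1 applies this either to the largest coefficients of $h$ or to the largest measurements of $z$ near the boundary of $\hat x$.

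> **Algorithm 1: LP-verify** ($f=0$)
>
> **S0 Initialize.** If $-\hat x$ is consistent, return $\pi$. If $K^2\le ND$, go to S1. Otherwise go to S2.
>
> **S1 Coefficient domain.** Let $\mathcal G$ consist of the nonzero $D$-sparse vectors in $\{-D,\dots,D\}^N$, scaled to unit length. Compute
> $$\beta=\min_{g\in\mathcal G}\ \inf\{\alpha:\ h\perp\hat x,\ Y\Phi(\alpha\hat x+h)\ge0,\ \langle g,h\rangle=1,\ \|h\|_1\le4K/\sqrt D\},$$
> with $\inf\emptyset=+\infty$. Return $\arctan(\sqrt{8q}/\beta)$ if $\beta>0$, and $\pi$ otherwise.
>
> **S2 Check the cone.** If some nonzero consistent $z$ has $\langle z,\hat x\rangle\le0$, return $\pi$. Let $\mathcal P=\{z:Y\Phi z\ge0,\ \langle z,\hat x\rangle=1\}$. If $\mathcal P$ is empty, return $0$.
>
> **S3 Measurement domain.** Set $n=\lceil C_1(Dq^2L+\mathrm{err}(\hat x))\rceil$, $w=n/M$, and $J=\{i:0<\langle a_i,\hat x\rangle\le w\}$. If $|J|\le D$, return $\pi$. Define
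> $$R(S)=\sup_{z\in\mathcal P}\sum_{i\in S}y_i\langle a_i,z\rangle.$$
> Over all $S\subset J$ with $|S|=D$, let $R_*$ be the maximum of $R(S)/D$, and let $\lambda$ be the minimum of the least singular value of $\Phi_{J\setminus S}$ on $\hat x^\perp$. If $\lambda=0$, return $\pi$. Otherwise return
> $$\arctan\Big(\big(\sqrt{R_*R(J)}+w\sqrt{|J|}\big)/\lambda\Big).$$

Here $C_1$ is a sufficiently large constant. For $D=1$, step S1 solves $2N$ linear programs.

### B. Signals with sign errors (spread-verify)

When $f>0$, a competitor may violate any $f$ constraints. We must then certify that no small set of rows carries most of the energy of $h$. In this subsection $D=1$, so $q=\min\{K,\sqrt N\}$.

> **Algorithm 2: spread-verify**
>
> **S0 Initialize.** Set $s=\lceil C_1(f+qL)\rceil$ and $n=\lceil C_2L^5(s+(sq^2)^{2/3})\rceil$, for large constants $C_1\ge512$ and $C_2\ge1$. Return $\pi$ if $n>M$, if $\mathrm{err}(\hat x)>f$, or if $\Phi\hat x$ has a zero entry.
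>
> **S1 Select the band.** Let $J$ index the $n$ smallest values of $|\langle a_i,\hat x\rangle|$, and let $w$ be the largest of these. For $i\in J$, let $c_i$ be the projection of $\mathrm{sgn}(\langle a_i,\hat x\rangle)a_i$ onto $\hat x^\perp$.
>
> **S2 Certify.** Run the tests of Appendix B. When they pass, they prove that for every $2K$-sparse unit $h\perp\hat x$, the vector $v=(\langle c_i,h\rangle)_{i\in J}$ satisfies
>
> (i) $\|v\|_2^2\ge n/2$;
>
> (ii) $\|v_S\|_2^2\le n/4$ whenever $|S|\le s$;
>
> (iii) $\sum_i(2v_i-|v_i|)\le\sqrt{ns}/8$.
>
> **S3 Output.** Return $\arctan(16w\sqrt{n/s})$ if the tests pass, and $\pi$ otherwise.

### C. Guarantees

**Theorem 1.** *Algorithm 1 is a verifier for $f=0$ and runs in time $(MN)^{O(D)}$. If $\Phi$ is Gaussian, then with probability at least $1-2/N$ the following holds. For every $y$ and every $\hat x\in\Sigma_K$ with $Dq^2L+\mathrm{err}(\hat x)\le cM$,*
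$$\hat\theta\le\arctan\Big(C\,(q+\sqrt L)^{1/2}\ \frac{Dq^2L+\mathrm{err}(\hat x)}{M}\Big).$$

The estimate may depend on $\Phi$ and need not be consistent. The theorem therefore applies to any $K$-sparse output of RSS. Pairing it with BIHT gives a decoder that certifies its own accuracy.

**Corollary 1.** *Let $\Phi$ be Gaussian and $M\ge CL^3Dq^2$. With probability at least $1-4/N$, for every $x\in\Sigma_K$ and $y=\mathrm{sgn}(\Phi x)$, BIHT followed by Algorithm 1 returns $\hat\theta\le\arctan(CL^3Dq^{5/2}/M)$.*

The verifier also relates a feasible point of (2) to its global solutions. If $\hat x\in\Sigma_K$ is consistent, then running Algorithm 1 with $\min\{12K,N\}$ in place of $K$ bounds the angle from $\hat x$ to every global minimizer of (2). This statement, Theorem 1, and Corollary 1 are proved in Appendix A.

**Theorem 2.** *Algorithm 2 is a polynomial-time verifier. Let $\Phi$ be Gaussian, let $\hat x\in\Sigma_K$ be independent of $\Phi$, and fix $f\ge0$. With $q=\min\{K,\sqrt N\}$, suppose that*
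$$\epsilon:=CL^9\,\frac{q^{5/2}+q^2\sqrt f+f}{M}\le1.$$
*Then with probability at least $1-C/L$, the algorithm returns $\hat\theta\le\arctan\epsilon$ for every $y$ with $\mathrm{err}(\hat x)\le f$.*

Independence holds, for example, if $\hat x$ is computed from a separate, independent batch of measurements.

The proof, in Appendix B, includes a new certificate for sparse singular values of an $n\times d$ Gaussian matrix. It works once $n$ exceeds $d+s+(sd)^{2/3}$ by logarithmic factors. The polynomial-time threshold in [15, Thm. 1.5] loses an arbitrarily small power of $d$ instead.

## VI. LIMITS OF VERIFICATION

**Theorem 3.** *Let $q\ge C$, $f\ge0$, and $0<\eta\le c$. Let $x$ be any unit vector with at most $K/2$ nonzeros, and let $\theta\in(0,\pi/2)$ satisfy*
$$M\tan\theta\le\eta\Big(Dq^{5/2}+q^2\sqrt{Df/\log q}+f\Big). \tag{4}$$
*There is a law $\mathbb P$ on $M\times N$ matrices with the following properties.*

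1. *With $\mathbb P$-probability at least $1-C\eta$, some $z\in\Sigma_K$ at angle $\theta$ from $x$ has $\mathrm{err}(z)\le f$ for $y=\mathrm{sgn}(\Phi x)$.*
2. *$\mathrm{Adv}_D(\mathbb P)\le C\sqrt\eta$.*

Run any verifier with the perfect estimate $\hat x=x$. By (1), it returns at least $\theta$ with $\mathbb P$-probability at least $1-C\eta$. If it usually returns less than $\theta$ on Gaussian matrices, it distinguishes $\mathbb P$ from $\mathbb Q$, which no degree-$D$ test does. Up to logarithms, (4) matches Corollary 1 at $f=0$, and it matches Theorem 2 when $D$ is polylogarithmic.

The exponent $5/2$ can be seen as follows for $D=1$. We hide a sparse direction $h$ and set $z=x\cos\theta+h\sin\theta$. A row with margin about $t\tan\theta$ remains consistent if its signed component along $h$ is at least $-t$. For small $t$, a variable with this lower bound, mean zero, and variance one has third moment of order at least $1/t$.

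A discrepancy in the $r$th moment contributes its square times $q^{-r}$ to the squared advantage. We may thus give up the variance at cost $q^{-2}$, or keep it at cost $t^{-2}q^{-3}$. Summing the cheaper option over the rows gives
$$M\tan\theta\int_0^1\min\{q^{-2},\,t^{-2}q^{-3}\}\,dt\ \asymp\ q^{-5/2}M\tan\theta.$$
When $f>0$, a few violated constraints can cancel the third moment as well. This produces the middle term of (4). Appendix C gives the proof.

## VII. DISCUSSION

Consistency yields a checkable guarantee that retains the $1/M$ decay of the best decoders. The price lies in the dependence on the dimension. More computation lowers that price until, at $D=K$, the certified error is $K/M$ up to logarithms.

Several questions remain. Theorem 3 covers all pairs $(D,f)$ with $q\ge C$, but our algorithms match it only when $f=0$ or $D$ is polylogarithmic. We have not removed the independence assumption from Theorem 2 or optimized its logarithms. The lower bound needs room for a second sparse component, so signals with exactly $K$ large entries may be easier to verify. Finally, a reduction from a standard hardness assumption would extend the lower bound beyond polynomial tests.

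## APPENDIX A: ANALYSIS OF ALGORITHM 1

We use standard net, concentration, and random-matrix norm bounds [25] without further comment.

### A. Lemma

The proof below uses the small-ball method [26].

**Lemma 1.** *There are constants $c_0,C_0$ such that a Gaussian $\Phi$ has the following properties with probability at least $1-2/N$. They hold for every $\hat x\in\Sigma_K$ and every integer $n\in[C_0Dq^2L,M/4]$, with $w=n/M$.*

*(a) For every unit $h\perp\hat x$ with $\|h\|_1\le4K/\sqrt D$, at least $c_0n$ rows satisfy $0<\langle a_i,\hat x\rangle\le w$ and $\langle a_i,h\rangle\le-1/2$.*

*(b) At most $2n$ rows satisfy $|\langle a_i,\hat x\rangle|\le w$, and they form a matrix of norm at most $C\sqrt{n+N}$.*

*(c) Any $j$ rows form a matrix of norm at most $C\sqrt{N+jL}$.*

*Proof.* Part (c) holds with probability at least $1-1/N$, by a union bound over sets of rows.

Take an $(MN)^{-2}$-net of $\Sigma_K$ with at most $e^{5KL}$ points. By (c), the net point $x_0$ nearest to $\hat x$ satisfies $|\langle a_i,\hat x-x_0\rangle|\le C/M\le w/4$ for all $i$. Fix $x_0$ and $n$, and define
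$$J_0=\{i:w/2\le\langle a_i,x_0\rangle\le3w/4\},\qquad J_1=\{i:|\langle a_i,x_0\rangle|\le2w\}.$$
Rows in $J_0$ have $0<\langle a_i,\hat x\rangle\le w$, and the rows in (b) belong to $J_1$. Chernoff's bound gives $|J_0|\ge n/20$ and $|J_1|\le2n$, except with probability $2e^{-cn}$.

Condition on $\Phi x_0$, and let $P$ project onto $x_0^\perp$. The vectors $Pa_i$ are independent standard Gaussians in $x_0^\perp$. Hence $\|\Phi_{J_1}P\|\le C\sqrt{n+N}$ except with probability $e^{-cn}$. Also $\|\Phi_{J_1}x_0\|_2\le2w\sqrt{2n}$. This gives (b).

For (a), let
$$\mathcal T=\{Ph:\ \|h\|_2=1,\ \|h\|_1\le4K/\sqrt D,\ |\langle h,x_0\rangle|\le1/2\}.$$
Its elements have norm at least $1/2$. Its Gaussian width is at most
$$\omega=C\min\{K\sqrt{L/D},\sqrt N\}\le C\sqrt{Dq^2L}.$$
Let $\varphi$ equal $1$ on $(-\infty,-2]$, equal $0$ on $[-1,\infty)$, and be linear in between. For $u\in\mathcal T$ we have $\mathbb E\varphi(\langle a_i,u\rangle)\ge p_0:=\Pr(Z\le-4)$, where $Z$ is standard normal. Symmetrization and contraction give
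$$\mathbb E\sup_{u\in\mathcal T}\sum_{i\in J_0}\big(\mathbb E\varphi(\langle a_i,u\rangle)-\varphi(\langle a_i,u\rangle)\big)\le2\omega\sqrt{|J_0|}\le p_0|J_0|/4$$
when $C_0$ is large. By the bounded differences inequality, except with probability $e^{-cn}$, every $u\in\mathcal T$ has $\langle a_i,u\rangle<-1$ for at least $p_0|J_0|/2\ge p_0n/40$ rows of $J_0$.

For $h$ as in (a), we have $Ph\in\mathcal T$. On the rows just found, $\langle a_i,h\rangle\le-1+w/2\le-1/2$. Since $n\ge C_0KL$, a union bound over $x_0$ and $n$ completes the proof. ∎

### B. Proof of Theorem 1

The algorithm solves $(MN)^{O(D)}$ linear programs and singular value problems. The check in S2 takes $2N$ linear programs: maximize each $\pm z_j$ over the intersection of the cone in question with the unit cube.

*Validity of S1.* Here $q=K/D$. Let $z=\alpha\hat x+h\in\Sigma_K$ be consistent. If $h=0$, then $z=\hat x$ by S0. Otherwise let $S$ index the $D$ largest entries of $h$ in magnitude.

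Rounding $Dh_S/\|h_S\|_2$ to integers moves it by at most $\sqrt D/2\le D/2$. This produces $g\in\mathcal G$, supported in $S$, with $\langle g,h\rangle\ge\|h_S\|_2/2$. Rescale $z$ so that $\langle g,h\rangle=1$, which gives $\|h_S\|_2\le2$. Since $h$ is $2K$-sparse,
$$\|h\|_2^2\le\frac{2K}{D}\|h_S\|_2^2\le\frac{8K}D,\qquad\|h\|_1\le\frac{4K}{\sqrt D}. \tag{5}$$
Thus $(\alpha,h)$ is feasible and $\alpha\ge\beta$. If $\beta>0$, then $\angle(z,\hat x)\le\arctan(\sqrt{8q}/\beta)$.

*Validity of S2 and S3.* If the check in S2 passes, every nonzero consistent vector is a positive multiple of some $z=\hat x+h\in\mathcal P$. The numbers $y_i\langle a_i,z\rangle$, $i\in J$, are nonnegative and sum to at most $R(J)$. Let $S$ index the $D$ largest. Each remaining one is at most $R_*$. Therefore
$$\lambda\|h\|_2\le\|\Phi_{J\setminus S}z\|_2+\|\Phi_{J\setminus S}\hat x\|_2\le\sqrt{R_*R(J)}+w\sqrt{|J|}.$$

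*Size of the output.* Assume the event of Lemma 1, and in both branches define $n$ and $w$ as in S3. For large $C_1$ and small $c$, the lemma applies and $c_0n>\mathrm{err}(\hat x)+2D$.

Suppose that $\alpha\hat x+h$ is consistent, with $0\ne h\perp\hat x$ and $\|h\|_1\le(4K/\sqrt D)\|h\|_2$. Among the rows given by (a), at most $\mathrm{err}(\hat x)$ have $y_i=-1$. Any other one yields $\alpha\langle a_i,\hat x\rangle\ge\|h\|_2/2$. Hence
$$\alpha\ge\|h\|_2/(2w). \tag{6}$$
Applying (a) to any 2-sparse unit $h\perp\hat x$ likewise gives a row with $y_i\langle a_i,\hat x\rangle>0$. So $-\hat x$ is inconsistent.

In S1, every feasible $h$ has $\|h\|_2\ge1$, so (6) applies and $\beta\ge1/(2w)$. The output is at most $\arctan(2w\sqrt{8q})$.

In the other branch, $K/\sqrt D>\sqrt N$, so (a) and (6) apply to all directions $h\perp\hat x$. The check in S2 passes, and $\|h\|_2\le2w$ throughout $\mathcal P$. Here $n\ge N$ and $q=\sqrt{N/D}$. Parts (b), (c), and (a) give, respectively,
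$$R(J)\le Cnw,\qquad R_*\le w+Cw\sqrt{(N+DL)/D},\qquad\lambda^2\ge(c_0n-D)/4\ge c_0n/8.$$
The output is at most $\arctan(Cw(q+\sqrt L)^{1/2})$. ∎

### C. Proof of Corollary 1 and the statement about (2)

Let $\delta=CKL^2/M$ be the bound in (3). With probability at least $1-1/N$, every submatrix of $\Phi$ with $K$ rows and at most $2K$ columns has norm at most $C\sqrt{KL}$. Then at most $K$ rows have $|\langle a_i,x-\hat x\rangle|>C\sqrt L\,\delta$.

Every other sign error of $\hat x$ has $|\langle a_i,\hat x\rangle|\le C\sqrt L\,\delta$. Lemma 1(b), with $n=\lceil CDq^2L^{5/2}\rceil$, gives $\mathrm{err}(\hat x)\le K+2n$. Theorem 1 now gives the corollary.

Next let $\hat x\in\Sigma_K$ be consistent with support $U$, and let $z=\alpha\hat x+h$ minimize (2). Since $\|z\|_1\le\|\hat x\|_1$,
$$\|h_{U^c}\|_1=\|z_{U^c}\|_1\le\sqrt K\min_\pm\|z\pm\hat x\|_2\le\sqrt{2K}\|h\|_2.$$
So $\|h\|_1\le\sqrt{6K}\|h\|_2$. Only S1 uses the sparsity of $z$, and there is nothing to prove if $12K\ge N$ or $h=0$. After the rescaling used for S1,
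$$\|h\|_2^2\le4+2\|h\|_1/\sqrt D\le4+2\sqrt{6K/D}\,\|h\|_2.$$
Thus $\|h\|_2\le4\sqrt{6K/D}$ and $\|h\|_1\le24K/\sqrt D$. These imply the bounds (5) with $12K$ in place of $K$. ∎

## APPENDIX B: ANALYSIS OF ALGORITHM 2

### A. Lemmas

Let $b_1,\dots,b_n\in\mathbb R^d$ satisfy $\|b_i\|_2^2=d\ge2$. Put $W_i=b_ib_i^\top-I$. Let $G$ be their Gram matrix with its diagonal set to zero, and let $\gamma=\max\{d,\max_{i,j}G_{ij}^2\}$. Define the $n^2\times n^2$ matrix
$$T_{(i,k),(j,l)}=\mathrm{tr}(W_iW_jW_kW_l)$$
for distinct $i,j,k,l$, with all other entries zero.

**Lemma 2.** *For every set $S$ of $s$ indices,*
$$\Big\|\sum_{i\in S}b_ib_i^\top\Big\|\le2(d+s)+\sqrt s\,\Gamma^{1/4},\qquad\Gamma=\|T\|+32d^2\gamma+2d\gamma\|G\|+64s\gamma^2.$$

*Proof.* Let $\Lambda=\sum_{i\in S}W_i$. Its trace is zero, so its largest eigenvalue $\mu$ is nonnegative. Since $W_i^2=(d-2)W_i+(d-1)I$,
$$O:=\sum_{i\ne j\in S}W_iW_j=\Lambda^2-(d-2)\Lambda-(d-1)sI.$$
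Hence $\mu^2\le d\mu+ds+\|O\|_F$, and $\mu\le d+\sqrt{ds}+\|O\|_F^{1/2}$. The norm in the lemma equals $s+\mu$. It remains to prove that
$$\|O\|_F^2=\sum_{i\ne j,\ k\ne l}\mathrm{tr}(W_iW_jW_kW_l)\le s^2\Gamma.$$

Terms with four distinct indices form a quadratic form of $T$ in the indicator of $S\times S$. They total at most $s^2\|T\|$.

Expand each remaining trace into 16 products, using $W_i=b_ib_i^\top-I$. At most $2s^2$ traces have two distinct indices. Each of their products is at most $d^2\gamma$ in magnitude, so they total at most $32s^2d^2\gamma$.

At most $4s^3$ traces have three distinct indices. When $j=k$ or $l=i$, the product containing all four rank-one factors is $d$ times a triangle product of entries of $G$. Writing $G_S$ for the principal submatrix, these products sum to
$$2d\,\mathrm{tr}(G_S^3)\le2d\|G\|\,\|G_S\|_F^2\le2d\|G\|s^2\gamma.$$
Every other product is at most $\gamma^2$ in magnitude, and these total at most $64s^3\gamma^2$. ∎

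**Lemma 3.** *If the $b_i$ are independent and uniform on the sphere of radius $\sqrt d$, then $\mathbb E\|T\|\le C\log^4(nd)\,(nd^2+n^2)$.*

*Proof.* Write $b_i=\sqrt d\,g_i/\|g_i\|_2$ with $g_i$ standard Gaussian. Then $\mathbb E[g_ig_i^\top-I\mid b_i]=W_i$. Next write $g=8^{-1/2}(g^1+\dots+g^8)$, with independent Gaussian $n\times d$ matrices $g^r$. For $r\ne r'$,
$$\mathbb E\big[g^r_i(g^{r'}_i)^\top\mid g\big]=(g_ig_i^\top-I)/8.$$
Each entry of $T$ involves four distinct rows. Two applications of Jensen's inequality therefore give $\mathbb E\|T\|\le8^4\,\mathbb E\|T'\|$, where for distinct $i,j,k,l$,
$$T'_{(i,k),(j,l)}=\sum_{\alpha_1,\dots,\alpha_4}g^1_{i\alpha_1}g^2_{i\alpha_2}\,g^3_{j\alpha_2}g^4_{j\alpha_3}\,g^5_{k\alpha_3}g^6_{k\alpha_4}\,g^7_{l\alpha_4}g^8_{l\alpha_1},$$
and the other entries are zero.

We use the iterated noncommutative Khintchine inequality [27]. For a matrix $\sum g^1_{e_1}\cdots g^8_{e_8}A_{e_1\dots e_8}$ whose dimensions and index ranges are at most $H$, it bounds the expected norm by $C\log^4H$ times the largest norm of a flattening. A flattening is the matrix formed from the coefficients by appending each $e_r$ to either the row index or the column index.

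Our flattenings have nonnegative entries, so dropping distinctness can only increase their norms. Each then becomes, apart from zero rows and columns, a tensor product with one factor for each of $i,j,k,l,\alpha_1,\dots,\alpha_4$. The factor is an identity matrix if the variable occurs in both the row and the column index, and an all-ones vector otherwise. The squared norm is thus $n^4d^4/V$, where $V$ is the product of the ranges of the two-sided variables.

The variables $i,k$ occur in the row index and $j,l$ in the column index. So each of the triples
$$(i,\alpha_2,j),\quad(j,\alpha_3,k),\quad(k,\alpha_4,l),\quad(l,\alpha_1,i)$$
contains a two-sided variable. If none, exactly one, or at least two of $i,j,k,l$ are two-sided, then $V$ is at least $d^4$, $nd^2$, or $n^2$, respectively. Hence $V\ge\min\{d^4,n^2\}$, and each flattening has norm at most $\max\{n^2,nd^2\}$. ∎

### B. The tests in step S2

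To test (iii), maximize its concave left side over $\{h\perp\hat x:\|h\|_1\le\sqrt{2K}\}$. This is a linear program.

Suppose $K^2\le N$. For $r=2,4$, let $\Delta_r$ be the largest absolute entry of $\sum_{i\in J}c_i^{\otimes r}-n\,\mathbb Eg^{\otimes r}$, where $g$ is standard Gaussian in $\hat x^\perp$. Since $\|h\|_1^2\le2K$,
$$\|v\|_2^2\ge n-2K\Delta_2,\qquad\|v_S\|_2^2\le\sqrt s\,\|v\|_4^2\le\sqrt{s(3n+4K^2\Delta_4)}. \tag{7}$$
Test (i) and (ii) with these bounds.

Suppose $K^2>N$. Identify $\hat x^\perp$ with $\mathbb R^d$, where $d=N-1$, and test (i) by a least singular value. For (ii), declare failure if some $c_i=0$. Otherwise apply Lemma 2 to $b_i=\sqrt d\,c_i/\|c_i\|_2$ and use
$$\|v_S\|_2^2\le\frac{\max_i\|c_i\|_2^2}{d}\Big(2(d+s)+\sqrt s\,\Gamma^{1/4}\Big). \tag{8}$$
All of these tests take polynomial time.

### C. Proof of Theorem 2

*Validity.* Suppose the tests pass. Let $z=\hat x\cos\theta+h\sin\theta\in\Sigma_K$ have $\mathrm{err}(z)\le f$, where $h\perp\hat x$ is a unit vector. For all but $2f$ indices in $J$, neither $z$ nor $\hat x$ errs, and so
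$$|\langle a_i,\hat x\rangle|\cos\theta+v_i\sin\theta\ge0.$$
This excludes $\theta=\pi$, because $n>2f$. For $0<\theta<\pi$, it gives $v_i\ge-w(\cot\theta)_+$ on those indices. Applying (ii) to the at most $2f\le s$ exceptions, we obtain
$$\sum_i(v_i)_-\le nw(\cot\theta)_++\sqrt{fn/2}.$$

By (i) and (ii), the entries of $v$ outside the $s$ largest in magnitude have total energy at least $n/4$. Each has magnitude at most $\sqrt{n/(4s)}$. Thus $\|v\|_1\ge\sqrt{ns}/2$. On the other hand, (iii) gives
$$\|v\|_1=\sum_i(2v_i-|v_i|)+4\sum_i(v_i)_-\le\frac{\sqrt{ns}}8+4nw(\cot\theta)_++\sqrt{8fn}.$$
Since $s\ge512f$, the last term is at most $\sqrt{ns}/8$. Therefore $\cot\theta\ge\sqrt{s/n}/(16w)$, as required.

*Size of the output.* The definitions of $s$ and $n$ give
$$n\le n^{3/2}/\sqrt s\le CL^{15/2}(s+q^2\sqrt s)\le CL^9(q^{5/2}+q^2\sqrt f+f). \tag{9}$$
If the constant in $\epsilon$ is large enough, then $n\le M/10$. Chernoff's bound gives $w\le4n/M$ except with probability $e^{-cn}$. By (9), it remains to show that the tests pass.

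Given $\hat x$ and $\Phi\hat x$, the $c_i$ are independent standard Gaussians in $\hat x^\perp$. Since $s\ge q$, we have
$$n\ge C_2L^5\max\{s,\ q^2,\ (sq^2)^{2/3}\}. \tag{10}$$
Each estimate below fails with probability at most $C/L$.

Let $K^2\le N$, so that $q=K$. Each entry defining $\Delta_r$ is a centered Gaussian polynomial of degree $r$ and variance at most $Cn$. Hypercontractivity and a union bound give $\Delta_r\le C\sqrt n\,L^{r/2}$. By (7) and (10), the tests for (i) and (ii) pass when $C_2$ is large. The objective in (iii) is at most
$$\sum_iv_i\le\sqrt{2K}\,\Big\|\sum_ic_i\Big\|_\infty\le C\sqrt{KnL}\le\sqrt{ns}/8$$
when $C_1$ is large.

Let $K^2>N$, so that $n\ge C_2L^5N$. For all unit $h\perp\hat x$ we then have $\|v\|_2^2\ge n/2$ and $\|v\|_1\ge n/2$. Also $\|\sum_ic_i\|_2\le n/4$. So the test for (i) passes, and the objective in (iii) is nonpositive. For (ii), we have
$$\max_i\|c_i\|_2^2\le CLd,\qquad\gamma\le CLd,\qquad\|G\|\le Cn.$$
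Lemma 3 and Markov's inequality give $\|T\|\le L^5(nd^2+n^2)$. Thus $\Gamma\le CL^5(nd^2+n^2)$, and the right side of (8) is at most
$$CL(d+s)+CL^{9/4}\big(\sqrt{sd}\,n^{1/4}+\sqrt{sn}\big).$$
By (10), this is at most $n/4$ when $C_2$ is large. ∎

## APPENDIX C: PROOF OF THE LOWER BOUND

### A. Construction and lemmas

Let $k=\lfloor K/2\rfloor$. Fix $k$ disjoint blocks of $\lfloor N/(2k)\rfloor$ coordinates outside the support of $x$. Draw $h$ by choosing one coordinate uniformly from each block and giving it the value $\pm k^{-1/2}$ with a random sign. Then $z=x\cos\theta+h\sin\theta$ belongs to $\Sigma_K$.

Let $h'$ be an independent copy of $h$, and let $\rho=\langle h,h'\rangle$. The variable $k\rho$ is a sum of $k$ independent symmetric variables, each bounded by one and of variance at most $4k/N$. Bernstein's inequality gives, for $1\le j\le D$,
$$(\mathbb E|\rho|^j)^{1/j}\le C\big(\sqrt{j/N}+j/K\big)\le\frac{\sqrt{j/D}}{64p}, \tag{11}$$
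where $p=q/C_3$ for a large constant $C_3$. The hypothesis on $q$ ensures $p\ge3$. Put $\ell=\log p$ and $m=M\tan\theta$.

Given centered laws $(\nu_t)_{t\ge0}$ on $\mathbb R$, define $\mathbb P$ as follows. Draw $h$, and then draw the rows independently as
$$a_i=u_ix+\mathrm{sgn}(u_i)\big(\sqrt{1-\sigma^2}\,v_i+\sigma Z_i\big)h+g_i.$$
Here $u_i$ and $Z_i$ are independent standard normals, $g_i$ is an independent standard Gaussian in $\{x,h\}^\perp$, and $\sigma=N^{-2}$. Given these variables, $v_i$ has law $\nu_{t_i}$, where $t_i=|u_i|/(2\tan\theta)$. The density of $t_i$ is at most $2\tan\theta$. The noise $\sigma Z_i$ is not needed for the proof. It removes exact linear relations of the kind exploited by lattice algorithms [28].

Let $H_r$ be the orthonormal Hermite polynomials, and define the *cost* of a law by
$$\chi(\nu)=\sum_{r\ge1}(32p)^{-r}(\mathbb E_\nu H_r)^2.$$

**Lemma 4.** *If $\delta:=\frac{2m}{D}\int_0^\infty\chi(\nu_t)\,dt\le\frac12$, then $\mathrm{Adv}_D(\mathbb P)^2\le C\delta$.*

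*Proof.* The vector $u=\Phi x$ has the same law under $\mathbb P$ and $\mathbb Q$. Let $\mu_r(u_i)$ be the conditional mean of $H_r(\langle a_i,h\rangle)$ under $\mathbb P$, given $u_i$ and $h$. Then
$$|\mu_r(u_i)|=(1-\sigma^2)^{r/2}|\mathbb E_{\nu_{t_i}}H_r|.$$
In particular, $\mu_0=1$ and $\mu_1=0$.

Fix $u$ and $h$. Averaging a test $\psi$ over the $g_i$ leaves a polynomial of degree at most $D$ in the variables $\langle a_i,h\rangle$. Expanding it in Hermite polynomials, and then averaging over $u$ and $h$, shows that $\mathbb E_{\mathbb P}\psi=\mathbb E_{\mathbb Q}[\psi\Xi]$, where
$$\Xi=\mathbb E_h\sum_{r_1+\dots+r_M\le D}\ \prod_i\mu_{r_i}(u_i)H_{r_i}(\langle a_i,h\rangle).$$
Since $\mathbb E_{\mathbb Q}\Xi=1$, Cauchy–Schwarz gives $\mathrm{Adv}_D(\mathbb P)^2\le\mathbb E_{\mathbb Q}(\Xi-1)^2$.

Set $F(\zeta)=\sum_{r\ge2}(32p)^{-r}\,\mathbb E[\mu_r(u_1)^2]\,\zeta^r$. Then $MF(1)\le\delta D$, and $F(\zeta)\le\zeta^2F(1)$ on $[0,1]$. Under $\mathbb Q$, the mean of $H_r(\langle a_i,h\rangle)H_{r'}(\langle a_i,h'\rangle)$ is $\rho^r$ if $r=r'$ and zero otherwise, independently of $u$. Therefore
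$$\mathbb E_{\mathbb Q}(\Xi-1)^2=\sum_{j=1}^D(32p)^j\,\mathbb E[\rho^j]\ [\zeta^j](1+F(\zeta))^M,$$
where $[\zeta^j]$ extracts a coefficient. These coefficients are nonnegative. With $\zeta_j=\sqrt{j/D}$, inequality (11) bounds the $j$th term by
$$2^{-j}\big((1+F(\zeta_j))^M-1\big)\le2^{-j}(e^{\delta j}-1).$$
For $\delta\le1/2$, the sum is at most $C\delta$. ∎

**Lemma 5.** *Let $r_0\in\{2,3,4\}$. If $\nu$ is supported in $[-2\sqrt p,2\sqrt p]$ and has the standard normal moments of all orders below $r_0$, then*
$$\chi(\nu)\le Cp^{-r_0}(1+\mathbb E_\nu|v|^{r_0})^2.$$

*Proof.* We have $\sqrt{r!}\,H_r(v)=\mathbb E(v+\mathrm iZ)^r$ and $|\mathbb EZ^j|\le\sqrt{j!}$. Thus $|H_r(v)|\le(1+|v|)^r$. Terms with $r<r_0$ vanish. For $r\ge r_0$,
$$|\mathbb E_\nu H_r|\le(4\sqrt p)^{r-r_0}\,\mathbb E_\nu(1+|v|)^{r_0}.$$
The resulting series for $\chi(\nu)$ is geometric with ratio $1/2$. ∎

### B. Proof of Theorem 3

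By (4), with $\eta'=C\eta$,
$$m\le\eta'\max\{Dp^{5/2},\ p^2\sqrt{Df/\ell},\ f\}. \tag{12}$$

If $f$ is the maximum, take $\mathbb P=\mathbb Q$. A fixed $z\in\Sigma_K$ at angle $\theta$ has $M\theta/\pi\le\eta'f$ sign errors on average, and Markov's inequality finishes the proof.

In the other two cases,
$$m\le\eta'Dp^4/\ell. \tag{13}$$
This is immediate if the first term is largest. If the second is largest, then $f\le p^2\sqrt{Df/\ell}$ gives $f\le Dp^4/\ell$, and (13) follows.

*Sign errors.* Under $\mathbb P$,
$$y_i\langle a_i,z\rangle=\sin\theta\,\big(2t_i+\sqrt{1-\sigma^2}\,v_i+\sigma Z_i\big).$$
This is positive unless $v_i<-t_i$ or $\sigma Z_i\le-t_i$. The expected number of rows of the second kind is at most
$$2m\int_0^\infty\Pr(\sigma Z\le-t)\,dt\le m\sigma\le\eta',$$
because $Dp^4\le N^2$. It remains to control the rows with $v_i<-t_i$ and the total cost.

*Large margins.* For $1\le t<2\sqrt\ell$, let $\nu_t$ be uniform on $\{\pm1\}$. Its cost is at most $Cp^{-4}$ by Lemma 5.

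For $t\ge2\sqrt\ell$, let $\nu_t$ be the law of $Z\mathbf 1\{|Z|\le t\}$, which is centered. For $r\ge2$,
$$|\mathbb E_{\nu_t}H_r|=\big|\mathbb E\big[(H_r(0)-H_r(Z))\mathbf 1\{|Z|>t\}\big]\big|\le2\sqrt{\Pr(|Z|>t)}.$$
So $\chi(\nu_t)\le Cp^{-2}e^{-t^2/2}$.

Neither law puts mass below $-t$. Together they give $\int_1^\infty\chi(\nu_t)\,dt\le C\ell p^{-4}$. By (13), this contributes at most $C\eta'$ to $\delta$.

*Small margins, when the first term of (12) is largest.* For $t\le p^{-1/2}$, let $\nu_t$ be the point mass at zero, of cost at most $Cp^{-2}$.

For $p^{-1/2}<t<1$, give mass $1/(1+t^2)$ to $-t$ and the remaining mass to $1/t$. This law has mean zero, variance one, and $\mathbb E|v|^3\le1/t$. Its cost is at most $Cp^{-3}t^{-2}$.

Neither law puts mass below $-t$, and $\int_0^1\chi(\nu_t)\,dt\le Cp^{-5/2}$. Hence $\delta\le C\eta'$, and $z$ is consistent with probability at least $1-\eta'$.

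*Small margins, when the second term of (12) is largest.* Put $\phi=f/(D\ell)$. Then $p\le\phi\le p^4$ and $m\le\eta'Dp^2\sqrt\phi$. For $0\le t<1$, define
$$A=2(p^4/\phi)^{1/6}\in[2,2\sqrt p],\qquad B=\frac{A+t}{1+At}\in[1,A].$$
Let $\nu_t$ give the points $-A$, $-t$, $B$ the respective masses
$$\frac{1-tB}{(A-t)(A+B)},\qquad\frac{AB-1}{(A-t)(B+t)},\qquad\frac{1+At}{(A+B)(B+t)}.$$
These are the Lagrange weights for total mass one, mean zero, and variance one. They are nonnegative, since $1-tB=(1-t^2)/(1+At)$.

The polynomial $(v+A)(v+t)(v-B)$ vanishes on the support. Taking its expectation, and then that of $v$ times it, gives
$$\mathbb Ev^3=0,\qquad\mathbb Ev^4=AB+t(B-A)\le\frac{2A^2}{1+At}.$$
Lemma 5 yields
$$\int_0^1\chi(\nu_t)\,dt\le\frac C{p^4}\int_0^1\frac{A^4\,dt}{(1+At)^2}\le\frac{CA^3}{p^4}\le\frac C{p^2\sqrt\phi}.$$
Again $\delta\le C\eta'$.

The only atom below $-t$ is $-A$, and its mass is at most $2/(A^2(1+At))$. The expected number of rows that use it is at most
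$$2m\int_0^1\frac{2\,dt}{A^2(1+At)}=\frac{4m\log(1+A)}{A^3}\le C\eta'D\phi\ell=C\eta'f.$$
By Markov's inequality, $\mathrm{err}(z)\le f$ with probability at least $1-C\eta'$.

In both cases $\delta\le C\eta\le1/2$ when $c$ is small, and Lemma 4 completes the proof. ∎
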